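\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\lt}{\rightsquigarrow}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\Ai}{\operatorname{Ai}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Clusters of viable genotypes below, at and above\\ the random 2-SAT threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let each pair of alleles on $n$ diallelic loci be incompatible independently with probability $c/(2n)$, and let $N_n$ be the number of clusters of viable genotypes. Equivalently, $N_n$ is the number of components of the solution set of a random 2-SAT formula. Pitman proved that for fixed $c<1$ the limit of $N_n$ is $2^\Psi$, with $\Psi$ Poisson. We treat every $c=c(n)$ bounded away from $0$ and $\infty$. Conditioned on the existence of a viable genotype, the Kolmogorov distance between $N_n$ and $2^{\Psi_n}$ tends to zero, where $\Psi_n$ is Poisson with an explicit mean. For fixed $c>1$ the conditional limit is Pitman's law at a dual density $c^*<1$. In the critical window $c=1+O(n^{-1/3})$, the conditional law of $\log_2N_n$ is asymptotically normal with mean and variance $\frac16\ln n$. We also find the asymptotics of the first two conditional moments outside the window. Inside it, $EN_n$ has order $n^{1/6}$, with a constant given by the Airy function.
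\end{abstract}

\section{Introduction}

Consider $n$ genetic loci, with two alleles $0_i$ and $1_i$ available at locus $i\in[n]$. The other allele at the locus of $x$ is written $\bar x$. A {\em genotype} is a set containing one allele from each locus, so the genotypes are the vertices of the cube $Q^n$, and the edges of the cube are the single locus mutations. Let $F$ be a list of {\em incompatibilities}, which are unordered pairs of alleles at distinct loci. A genotype is {\em viable} if it contains no pair from $F$. The viable genotypes induce a subgraph $Q_F$ of the cube, whose components are called {\em clusters}. We write $N(F)$ for their number.

This fitness landscape was studied by Gravner, Pitman and Gavrilets \cite{GPG}. It is also a problem in logic. The incompatibility $(x,y)$ is the clause $\bar x\vee\bar y$, the list $F$ is a 2-SAT formula, and the viable genotypes are its solutions. We call $F$ {\em satisfiable} if $N(F)\ge1$.

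Now put each pair on the list independently with probability $p=c/(2n)$, and let $N_n=N(F)$. Define
$$\la(x)=-\frac12\bigl(\ln(1-x)+x\bigr)=\sum_{i\ge2}\frac{x^i}{2i}.$$
Pitman \cite{Pit} showed that for fixed $c<1$ the variable $N_n$ converges weakly to $2^\Psi$, where $\Psi$ is Poisson with mean $\la(c)$. The preprint version of that paper asks whether $EN_n$ converges as well.

We remove the restriction to fixed $c<1$. When $c>1$ there is usually no viable genotype, and the natural question is what the landscape looks like given that there is one. We write $P^*$ and $E^*$ for probability and expectation conditioned on $N_n\ge1$. The answer involves a {\em dual density} $c^*$. For $c\le1$ let $c^*=c$. For $c>1$ let
\begin{equation}\label{dual}
c^*=\frac{\tau}{e^\tau-1},\qquad\text{where $\tau>0$ solves}\qquad c=2\tau+\frac{\tau}{e^\tau-1}.
\end{equation}
The function $\tau/(e^\tau-1)$ decreases from $1$ with slope in $[-\frac12,0)$. Hence the solution is unique, $c^*<1$ for $c\neq1$, and $c^*$ is a Lipschitz function of $c$.

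\begin{thm}\label{main}
Let $p=c/(2n)$, where $c=c(n)$ stays in a compact subset of $(0,\infty)$. Let $\Psi_n$ be Poisson with mean
$$\la_n=\la\bigl(\min\{c^*,\,1-n^{-1/3}\}\bigr).$$
\begin{itemize}
\item[(i)] As $n\to\infty$,
$$\sup_x\bigl|P^*(N_n\le x)-P(2^{\Psi_n}\le x)\bigr|\longrightarrow0 .$$
\item[(ii)] If $n|c-1|^3\to\infty$, then $N_n$ is a power of two with $P^*$-probability $1-O\bigl(1/(n|c-1|^3)\bigr)$, and
$$E^*N_n\sim\bigl((1-c^*)e^{c^*}\bigr)^{-1/2},\qquad E^*N_n^2\sim\bigl((1-c^*)e^{c^*}\bigr)^{-3/2}.$$
\item[(iii)] If $n^{1/3}(c-1)\to\mu\in\mathbb R$, then
$$EN_n\sim\frac{2}{3^{1/3}}\sqrt{\frac\pi e}\;e^{-2\mu^3/27}\Ai\Bigl(\frac{\mu^2}{3^{4/3}}\Bigr)\,n^{1/6}.$$
\end{itemize}
In particular, for every fixed $c\ne1$ the conditional probability of a unique cluster tends to $\sqrt{(1-c^*)e^{c^*}}$. If $c\to1$, at any rate and from either side, then under $P^*$ the variable $(\log_2N_n-\la_n)/\sqrt{\la_n}$ is asymptotically standard normal.
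\end{thm}

For fixed $c<1$ the formula is satisfiable with probability tending to one \cite{CR,Go}. In that case (i) is Pitman's theorem, and (ii) answers the question about the mean. For fixed $c>1$ we are conditioning on an exponentially unlikely event, so unconditional counts of small subgraphs are not enough.

Bollob\'as, Borgs, Chayes, Kim and Wilson \cite{BBCKW} found the critical window $c=1+O(n^{-1/3})$. We use one of their results: for each fixed $\mu$, the probability of satisfiability is bounded away from zero when $c\le1+\mu n^{-1/3}$. Dovgal, de Panafieu and Ravelomanana \cite{DPR} enumerated satisfiable formulas by inclusion--exclusion over strong components. Ravelomanana \cite{Rav} recently obtained, inside the window, the limiting probability of satisfiability and limit laws for the backbone and the complex strong components. Istrate \cite{Ist} showed that for fixed $c<1$ there is a single cluster with high probability if a step may change $\omega(\log n)$ loci. We know of no earlier limit law for $N_n$ when $c\to1$ or $c>1$.

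Several ingredients of the proof are borrowed. Splitting pairs and the criterion for two genotypes to be connected come from \cite{Pit}. The counting statement in Lemma~\ref{count} is a form of the known fact that a median graph has as many vertices as its crossing graph has cliques; see \cite{BCDK,BCCV}. Counting clusters by an alternating sum over subcubes, which is exact for 2-SAT, is an idea of Kroc, Sabharwal and Selman \cite{KSS}. Our generating functions are close in spirit to those of \cite{DPR}, and Gaussian integrals leading to Airy functions were used for random digraphs in \cite{DPRRW}. The main new step is Lemma~\ref{rare}. It bounds the contribution of all configurations other than isolated cycles {\em relative to} the probability of satisfiability.

\section{The digraph}

It is convenient to let a formula contain repeated incompatibilities, and also {\em prohibitions} $(x,x)$, which make the single allele $x$ lethal. The digraph $D_F$ of Aspvall, Plass and Tarjan \cite{APT} has the alleles as vertices, with edges $x\to\bar y$ and $y\to\bar x$ for each copy of $(x,y)$ in $F$. Paths are directed, may have length zero, and may repeat vertices. We write $x\lt y$ if there is a path from $x$ to $y$. This is equivalent to $\bar y\lt\bar x$.

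For a set $A$ of alleles, let $\bar A=\{\bar x:x\in A\}$, let $D[A]$ be the digraph induced on $A$, and let $L^+(A)$ be the set of alleles reachable from $A$. The {\em hull} of $A$ is the set of alleles on paths with both ends in $A$. We call $A$ {\em closed} if $L^+(A)=A$, and {\em consistent} if $A\cap\bar A=\emptyset$. A genotype is viable exactly when it is closed.

If $u$ is viable and $V$ is closed and consistent, then
$$u[V]=(u\setminus\bar V)\cup V$$
is viable. Indeed, if $x\in u\setminus\bar V$ and $x\to y$, then $y\in u$, and $\bar y\in V$ would force $\bar x\in V$.

For a set $U$ of loci, $F^U$ is the following formula on the remaining loci. It keeps the members of $F$ that do not involve $U$, and it prohibits every allele that is incompatible with some allele on $U$.

A {\em difference set} is a set $u\setminus v$ with $u$ and $v$ viable. Thus a consistent set $A$ occupying the loci $U$ is a difference set if and only if neither $A$ nor $\bar A$ contains an incompatibility or a prohibited allele, and $F^U$ is satisfiable. There is also a description by paths.

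\begin{lem}\label{diff}
Let $F$ be satisfiable. Then $A$ is a difference set if and only if
\begin{itemize}
\item[(a)] $A$ is its own hull, and
\item[(b)] no path leads from $A$ to $\bar A$ or from $\bar A$ to $A$.
\end{itemize}
In that case, with $V=L^+(A\cup\bar A)\setminus(A\cup\bar A)$, both $V\cup A$ and $V\cup\bar A$ are closed and consistent.
\end{lem}

\begin{proof}
If $A=u\setminus v$, then $\bar A=v\setminus u$. A path starting in $A$ stays in $u$, and a path ending in $A$ avoids $v$. This gives (a) and (b).

Conversely, (a) and (b) imply that no path leads from $V$ to $A\cup\bar A$, so $V$ is closed. If $x$ and $\bar x$ were both in $V$, then complementing a path from $A\cup\bar A$ to $\bar x$ would give a path from $x$ to $A\cup\bar A$. So $V$ is consistent. By (b), the sets $V\cup A$ and $V\cup\bar A$ are closed and consistent too. Finally, $A=u[V\cup A]\setminus u[V\cup\bar A]$ for any viable $u$.
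\end{proof}

Suppose that $F$ is satisfiable. The strong components of $D_F$ are partially ordered by $\lt$ and fall into {\em pairs} $\{C,\bar C\}$. Each viable genotype consists of one component from each pair. A component or pair is {\em trivial} if $|C|=1$.

Call a family $\K$ of pairs {\em free} if no path joins two different components among the $2|\K|$ that it contains. The empty family is free. A {\em splitting pair}, in the sense of \cite{Pit}, is a nontrivial pair that forms a free family by itself. Two splitting pairs are {\em related} if together they do not form a free family.

By Lemma~\ref{diff}, choosing one component from each pair of a free family $\K$ gives $2^{|\K|}$ difference sets $A$, and for each of them all weak components of $D[A]$ are strongly connected. Every difference set with this property arises from exactly one free family.

A {\em cycle} will mean a directed cycle with no additional or repeated edges. A {\em core} is a digraph, possibly empty, in which all in-degrees and out-degrees are positive. A core is {\em compound} if it is nonempty and none of its weak components is a cycle.

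\section{The number of clusters}

\subsection{Three deterministic results}

Throughout this subsection $F$ is a fixed satisfiable formula.

\begin{lem}\label{count}
Two viable genotypes lie in the same cluster if and only if they contain the same nontrivial components. The number of viable genotypes equals the number of free families, and $N(F)$ equals the number of free families of nontrivial pairs.
\end{lem}

\begin{proof}
A single mutation cannot exchange a nontrivial component for its complement. Conversely, suppose that $u\setminus v$ is nonempty and consists of trivial components, and let $x$ be a maximal element of it. Then $L^+(x)\subseteq u\cap(v\cup\{x\})$, so $v[L^+(x)]$ is a viable neighbor of $v$ that is closer to $u$. The first claim follows by induction.

For the other claims it now suffices to show the following. For any set $\mathcal C$ of pairs, the restrictions of viable genotypes to the loci of $\mathcal C$ are in bijection with the free subfamilies of $\mathcal C$.

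Fix a viable $u_0$. Given a viable $u$, consider the components from $\mathcal C$ that lie in $u\setminus u_0$, and let $\K(u)$ consist of the pairs containing the minimal ones. This family is free, by minimality and Lemma~\ref{diff}(b). It depends only on the restriction of $u$. It also determines that restriction, since a component from $\mathcal C$ outside $u_0$ lies in $u$ exactly when it is reachable from one of the minimal ones. Finally, let $\K\subseteq\mathcal C$ be free and let $A$ be the union of its components outside $u_0$. No path leads from $A$ to $\bar A$, so $L^+(A)$ is consistent, and $u=u_0[L^+(A)]$ has $\K(u)=\K$.
\end{proof}

Thus $k$ splitting pairs give $2^k$ clusters exactly when no two of them are related. For example, two related pairs give three clusters. This proviso is missing from the corollary in the preprint version of \cite{Pit}, although for fixed $c<1$ it holds with high probability.

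Call a splitting pair {\em isolated} if its components induce cycles and it is related to no other splitting pair. Let $Y$ be the number of isolated splitting pairs and $Y'$ the number of other splitting pairs. Let $Z_F(w)=\sum_\K w^{|\K|}$, summed over the free families of nontrivial pairs. Then
\begin{equation}\label{sandwich}
2^Y\le N(F)=Z_F(1)\le2^{Y+Y'}.
\end{equation}
Write $\cyc(A)$ for the number of weak components of $D[A]$ that are cycles.

\begin{lem}\label{witness}
For $0<w\le1$,
$$0\le Z_F(w)-(1+w)^Y\le w\sum_A(w/2)^{\cyc(A)},$$
where $A$ runs over the difference sets for which $D[A]$ is a core but not a disjoint union of cycles. Also, $Y'$ is at most the number of difference sets for which $D[A]$ is a compound core.
\end{lem}

\begin{proof}
The middle expression is the sum of $w^{|\K|}$ over the free families $\K$ of nontrivial pairs that have a member which is not isolated. We construct a set $A$ for each such $\K$. If some member of $\K$ is not a pair of cycles, let $A$ be the union of one component from each pair.

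Otherwise there is a splitting pair $\{C',\bar C'\}\notin\K$ related to a member of $\K$, and by symmetry we may suppose that $C_1\lt C'$ for a component $C_1$ of $\K$. No path leads from $C'$ to a component of $\K$: by freeness that component would be $C_1$, and then $C'=C_1$. Moreover, at most one component of each pair leads to $C'$, since otherwise $\bar C'\lt C'$.

Let $C_1,\dots,C_i$ be the components of $\K$ that lead to $C'$. Choose $C_{i+1},\dots,C_m$ arbitrarily, one from each remaining pair, and put $B=C_1\cup\dots\cup C_m\cup C'$. The preceding remarks and their complemented forms show that no path joins $B$ and $\bar B$ in either direction. The hull $A$ of $B$ is therefore a difference set. The digraph $D[A]$ is a core. Its weak components are the cycles $C_{i+1},\dots,C_m$ and one component that is not a cycle, and its minimal strong components are $C_1,\dots,C_m$.

In both cases $\K$ can be read off from the minimal strong components of $D[A]$, and $\cyc(A)<|\K|$. The cycles among the weak components were chosen arbitrarily from their pairs, so $\K$ yields at least $2^{\cyc(A)}$ sets with the same value of $\cyc$. Since $w^{|\K|}\le w\cdot2^{\cyc(A)}(w/2)^{\cyc(A)}$, the inequality follows. For the last claim, divide by $w$ and let $w\to0$.
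\end{proof}

The third result is needed only for the second moment.

\begin{lem}\label{square}
We have $N(F)^2=\sum_AN(F^{U})$, where $A$ runs over the difference sets for which $D[A]$ is a core, and $U$ is the set of loci of $A$.
\end{lem}

\begin{proof}
Given such an $A$ and a viable genotype $g$ of $F^U$, consider the clusters of $g\cup A$ and $g\cup\bar A$. The set $A\cup\bar A$ is a union of strong components, and in a satisfiable formula an edge $x\to\bar x$ lies on no closed path. So the nontrivial components of $F^U$ are those of $F$ off $U$. By Lemma~\ref{count}, we get a map from pairs ($A$, cluster of $F^U$) to ordered pairs of clusters of $F$, and it is injective for each fixed $A$. Every vertex of a core lies on a path between nontrivial strong components. Hence $A$ is the hull of the nontrivial components present in the first cluster and absent from the second, and the map is injective.

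For surjectivity, let $u$ and $v$ be viable and let $A$ be the hull of the nontrivial components in $u\setminus v$. By Lemma~\ref{diff}, $A\subseteq u\setminus v$ and $A$ is a difference set. Clearly $D[A]$ is a core. Take $V$ as in that lemma. A nontrivial component in $V$ lies in $u$ or in $v$, and hence in both, because it is off $U$. So $u[V\cup A]$ and $u[V\cup\bar A]$ lie in the clusters of $u$ and $v$ respectively.
\end{proof}

\subsection{Exact formulas}

Let $\beta=-\ln(1-p)$. We give each allele pair an independent Poisson number of copies in $F$, with mean $\beta$. This does not change the law of $Q_F$. From now on $c$ denotes $2n\beta$. This changes $c$ by $O(1/n)$ and $\la_n$ by $o(1)$, and it affects neither the hypotheses nor the conclusions of the theorem.

For a digraph $D$, let $\ell(D)$ be its number of edges and $m(D)$ the product of the factorials of its edge multiplicities. To an isomorphism-invariant weight $\omega$ on loopless digraphs we attach the formal series
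$$\Omega(x)=\sum_{j\ge0}\frac{x^j}{j!}\sum_{D\text{ on }[j]}\omega(D)\,\frac{\beta^{\ell(D)-j}}{m(D)}.$$
The series of a class of digraphs is that of its indicator, and the usual exponential formula applies to weak components. A single vertex has series $x/\beta$, and the cycles have series $2\la(x)$. Let $2R(x)$ be the series of all other strongly connected digraphs, and let $H(x)=\sum h_jx^j$ be the series of the compound cores. The series of all cores is $(1+H)e^{2\la}$. Writing $\preceq$ for coefficientwise order, we have $e^{2R}-1\preceq H$, and so
\begin{equation}\label{RH}
0\preceq e^{wR}-1\preceq wH\qquad(0\le w\le1).
\end{equation}

Let $(n)_k=n(n-1)\cdots(n-k+1)$ and $F_k=F^{[k]}$. Define
$$\nu_k=(n)_k(2\beta)^ke^{-2\beta k(k-1)},\qquad b_k=\nu_k\,P(F_k\text{ is satisfiable}),$$
with $b_k=0$ for $k>n$. Note that $b_0=P(N_n\ge1)$. Let $\B$ be the linear functional on formal series with $\B(x^k)=b_k$. It is monotone with respect to $\preceq$.

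\begin{lem}\label{transfer}
With $A$ running over the difference sets of $F_k$,
$$\nu_k\,E\sum_A\omega(D[A])=\B(x^k\Omega).$$
\end{lem}

\begin{proof}
There are $(n-k)_j2^j/j!$ consistent sets $A$ of size $j$ whose set of loci $U$ avoids $[k]$. Fix one, together with a digraph $D$ on it. Then $A$ is a difference set of $F_k$ with $D[A]=D$ exactly when three independent events occur:
\begin{itemize}
\item the incompatibilities within $U$ are precisely those that produce the edges of $D$;
\item there is no incompatibility between $U$ and $[k]$;
\item $F^{[k]\cup U}$ is satisfiable.
\end{itemize}
Their probabilities are $e^{-2\beta j(j-1)}\beta^{\ell(D)}/m(D)$, $e^{-4\beta jk}$ and $b_{k+j}/\nu_{k+j}$. Multiplying and summing gives the claim.
\end{proof}

We shall work with the two sequences
$$a_k=\B(x^ke^{\la+R}),\qquad \tilde b_k=\B(x^ke^{R}).$$
To count free families with Lemma~\ref{transfer}, give weight $\frac12$ to each strongly connected weak component. Lemma~\ref{count} then yields
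\begin{equation}\label{EZ}
a_k=\nu_k\,EN(F_k),\qquad EZ_F(w)=\B(e^{w\la+wR}),
\end{equation}
where $Z_F=0$ for unsatisfiable $F$.

If trivial pairs are allowed as well, we are counting the viable genotypes of $F_k$, whose expected number is explicit. This gives
$$\B\bigl(x^ke^{x/(2\beta)+\la+R}\bigr)=(n)_k(2\beta)^k2^{n-k}q_k,\qquad q_k=\exp\Bigl(-\beta\Bigl[\binom{n+k}2-k\Bigr]\Bigr).$$
Here $q_k$ is the probability that a given $k$-dimensional subcube is entirely viable. Expanding $e^{-x/(2\beta)}$, we obtain
\begin{equation}\label{alt}
a_k=(n)_k(2\beta)^k\sum_j(-1)^j\binom{n-k}j2^{n-k-j}q_{k+j}.
\end{equation}
The case $k=0$ is an exact formula for $EN_n$.

To handle the alternating signs, define for $\operatorname{Re}z\ge0$
$$\phi(z)=\frac{z^2}c-z+\ln(2-e^{-z}),\qquad \xi(z)=\frac c{2e^z-1}.$$
Put $\theta_k=(n)_k/n^k$ and $\kappa=e^{-\beta n+9\beta/8}(2\pi\beta)^{-1/2}$. On any line $z=t+iy$ with $t\ge0$, completing the square gives
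$$q_k=\kappa\int_{-\infty}^\infty e^{nz^2/c+3z/2-(n+k)z}\,dy.$$
The binomial theorem now turns (\ref{alt}) into
\begin{equation}\label{int}
a_k=\theta_k\,\kappa\int_{-\infty}^\infty e^{n\phi(z)+3z/2}\,\xi(z)^k\,dy .
\end{equation}
Finally, let $f(x)=e^{-\la(x)}=\sqrt{(1-x)e^x}=\sum f_jx^j$. Then $f_j=O(j^{-3/2})$ and
\begin{equation}\label{ba}
\tilde b_k=\sum_jf_j\,a_{k+j}.
\end{equation}

\subsection{Estimates}

By passing to subsequences, we may assume that we are in one of two regimes. In each we choose an abscissa $\tau$.
\begin{itemize}
\item[(O)] Outside the window: $n|c-1|^3\to\infty$, and $c-1$ has constant sign. Take $\tau=0$ if $c<1$, and take $\tau$ from (\ref{dual}) if $c>1$.
\item[(W)] In the window: $n^{1/3}(c-1)\to\mu$. Take $\tau=(|\mu|+1)n^{-1/3}$.
\end{itemize}
Set
$$\gamma=\xi(\tau),\qquad\ep=1-\gamma,\qquad\delta=\frac1{n\ep^3},\qquad M=e^{n\phi(\tau)}.$$
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\mu$ and on the compact set containing $c$, and $n$ is assumed large. For real $t\geq0$,
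$$\phi'(t)=\frac{2t}c-\frac{2(e^t-1)}{2e^t-1},\qquad\phi''(t)=\frac2c\Bigl(1-\frac{\xi(t)}{2-e^{-t}}\Bigr)\ge\frac2c\bigl(1-\xi(t)\bigr).$$
In (O) we have $\phi'(\tau)=0$, $\gamma=c^*$, $\ep\asymp|c-1|$ and $\delta\to0$. In (W) we have $\ep\asymp n^{-1/3}$, $\delta\asymp1$ and $M\asymp1$, the last because
\begin{equation}\label{taylor}
\phi(z)=(1/c-1)z^2+z^3+O(z^4).
\end{equation}
In both regimes, either $\tau\asymp\ep$, or else $\tau=0$ and $c=1-\ep$. It follows that $\phi''(\tau)\asymp\ep$. Note also that $n\ep^2\to\infty$.

On the line $z=t+iy$ we have
$$|2-e^{-z}|^2=(2-e^{-t})^2+4e^{-t}(1-\cos y)\le(2-e^{-t})^2\exp\Bigl(\frac{2e^{-t}y^2}{(2-e^{-t})^2}\Bigr).$$
This gives the first of the following bounds, and the other two are immediate:
\begin{equation}\label{gauss}
|e^{n\phi(z)}|\le e^{n\phi(t)-n\phi''(t)y^2/2},\qquad|\xi(z)|\le\xi(t),\qquad|\xi'(z)/\xi(z)|\le2 .
\end{equation}

\begin{lem}\label{saddle}
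\begin{itemize}
\item[(a)] For all $t\ge\tau$ and $k\ge0$,
$$\tilde b_k\lesssim(1+k\ep)\,\theta_k\,\xi(t)^k\,e^{n\phi(t)+3t/2}.$$
\item[(b)] In (O), $\tilde b_0\asymp M$, and $\tilde b_k\sim\gamma^k\tilde b_0$ whenever $k\ep$ is bounded.
\item[(c)] In (W), $\tilde b_k-\tilde b_0\to0$ whenever $k\ep\to0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\ep_t=1-\xi(t)\ge\ep$. Since $|\theta_{k+j}-\theta_k|\le\theta_k\,j(k+j)/n$, equations (\ref{int}) and (\ref{ba}) give
\begin{equation}\label{bint}
\tilde b_k=\theta_k\,\kappa\int e^{n\phi(z)+3z/2}\,\xi(z)^k\bigl(f(\xi(z))+\Delta_k(z)\bigr)\,dy,
\end{equation}
where
$$|\Delta_k|\lesssim\frac1n\sum_{j\ge1}\frac{k+j}{\sqrt j}\,(1-\ep_t)^j\lesssim\ep_t^{1/2}\,\frac{1+k\ep}{n\ep^2}.$$
By (\ref{gauss}), $|f(\xi(z))|\lesssim(\ep_t+|y|)^{1/2}$. As $\kappa\asymp\sqrt n$ and $n\ep_t^3\gtrsim1$,
$$\kappa\int e^{-n\ep_ty^2/c}(\ep_t+|y|)^{1/2}dy\lesssim\ep_t^{-1/2}\bigl(\ep_t+(n\ep_t)^{-1/2}\bigr)^{1/2}\lesssim1 .$$
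This proves (a).

For (b), take $t=\tau$ and substitute $y=v/\sqrt{n\phi''(\tau)}$. For fixed $v$, both $y/\ep$ and $ny^3$ are $O(\sqrt\delta)$. Therefore
$$n\phi(z)-n\phi(\tau)\to-v^2/2,\qquad\xi(z)^k/\gamma^k\to1,\qquad f(\xi(z))/f(\gamma)\to1 .$$
Also $\theta_k\to1$ and $\Delta_k/f(\gamma)\to0$. After division by $M\gamma^kf(\gamma)$, the integrand is bounded by a constant times $e^{-v^2/2}(1+|v|)^{1/2}$. Dominated convergence gives
$$\tilde b_k\sim\kappa\sqrt{\frac{2\pi}{n\phi''(\tau)}}\;Me^{3\tau/2}f(\gamma)\,\gamma^k\asymp M\gamma^k .$$

For (c), take $t=\tau$ and subtract (\ref{bint}) for $0$ from (\ref{bint}) for $k$. The terms $\Delta_0$ and $\Delta_k$ contribute $o(1)$. For the rest, use $|\theta_k\xi(z)^k-1|\le k^2/n+k(\ep+2|y|)$. The Gaussian bound in (\ref{gauss}) has width $(n\ep)^{-1/2}\asymp\ep$, so the contribution is $O(k^2/n+k\ep)=o(1)$.
\end{proof}

We now show that compound cores make a small contribution. The bound must cover cores of every size up to $n$. We obtain it by writing $h_j$ below an integral and letting the abscissa in Lemma~\ref{saddle}(a) depend on the variable of integration. The choice rests on an elementary inequality. Put
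$$\sigma(s)=\frac{e^s-1}s=\int_0^1e^{sv}dv,\qquad\psi(t)=2e^{-t}-e^{-2t}.$$
The integral shows that $\ln\sigma$ is convex, with slope between $\frac12$ and $1$ on $[0,\infty)$.

\begin{lem}\label{ineq}
If $\tau\ge0$, $s>0$ and $t=\sqrt{\tau^2+2s^2}$, then
$$2e^{-2t}(e^s-1)^2\le e^{-t/12}\bigl(\psi(\tau)-\psi(t)\bigr).$$
\end{lem}

\begin{proof}
Let $d=t-\tau\in(0,t]$, so that $2s^2=d(2t-d)$. Then
\begin{align*}
e^{2t}\bigl(\psi(\tau)-\psi(t)\bigr)&=(e^d-1)(2e^t-e^d-1)=d\sigma(d)\bigl(2t\sigma(t)-d\sigma(d)\bigr)\\
&\ge2s^2\sigma(d)\sigma(t)\ge2s^2\sigma\Bigl(\frac{d+t}2\Bigr)^2 .
\end{align*}
The number $s$ is the geometric mean of $\frac32d$ and $\frac23(t-\frac d2)$. Hence
$$s\le\frac{7d}{12}+\frac t3\le\frac{d+t}2-\frac t{12},$$
and so $\sigma(\frac{d+t}2)^2\ge e^{t/12}\sigma(s)^2$.
\end{proof}

\begin{lem}\label{rare}
For all $k\ge0$,
$$\B(x^kHe^R)\lesssim\delta\,(1+k\ep)\,\gamma^kM .$$
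\end{lem}

\begin{proof}
We first bound $h_j$, allowing loops for this purpose. A core on $[j]$ with $j+r$ labelled edges is a pair of surjections $[j+r]\to[j]$, which record the heads and the tails. The number of such surjections is $(j+r)!\,\sigma_{j,r}$, where
$$\sigma_{j,r}=[s^r]\sigma(s)^j=\sum_{r_1+\dots+r_j=r}\ \prod_i\frac1{(r_i+1)!}.$$
A digraph $D$ has $\ell(D)!/m(D)$ edge labellings. So the cores with loops allowed have series $\sum T_{j,r}\beta^rx^j$, where $T_{j,r}=(j+r)!\,\sigma_{j,r}^2/j!$. Their cycle components, single loops included, account for a factor $1/(1-x)$. Therefore, for $j\ge1$,
$$h_j\le\sum_r(T_{j,r}-T_{j-1,r})\beta^r .$$
In each term of $\sigma_{j,r}$ at most $r$ of the $r_i$ are nonzero, and the terms with $r_j=0$ sum to $\sigma_{j-1,r}$. By symmetry, $\sigma_{j-1,r}\ge(1-r/j)\sigma_{j,r}$. It follows that
$$T_{j,r}-T_{j-1,r}\le\frac{3r}j\,T_{j,r}\le\frac{3r^2}j\,T_{j,r}.$$
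The measure $\rho(ds)=(2s/\beta)e^{-s^2/\beta}ds$ on $(0,\infty)$ has moments $\int s^{2i}\rho(ds)=i!\,\beta^i$. Thus
\begin{equation}\label{hj}
j!\,\beta^jh_j\le\frac3j\int\sum_r\bigl(r\sigma_{j,r}s^{j+r}\bigr)^2\rho(ds)\le3j\int s^2(e^s-1)^{2j}\rho(ds).
\end{equation}
The last step uses $\sum_rr\sigma_{j,r}s^r=js\,\sigma'(s)\sigma(s)^{j-1}\le js\,\sigma(s)^j$.

Now $\B(x^kHe^R)=\sum_jh_j\tilde b_{k+j}$. Insert (\ref{hj}), and for each $s$ apply Lemma~\ref{saddle}(a) at an abscissa $t=t(s)\in[\tau,\tau+2s]$ to be chosen. We have $\theta_{k+j}\le\theta_j$ and $\xi(t)^k\le\gamma^k$. For a small fixed $\eta\in(0,\frac18]$ we also have
$$j\bigl(1+(k+j)\ep\bigr)\lesssim\frac{1+k\ep}\ep\,e^{\eta\ep j},\qquad\frac{\theta_j\,\xi(t)^j}{j!\,\beta^j}=\binom nj\Bigl(\frac2{2e^t-1}\Bigr)^j .$$
Summing over $j$ by the binomial theorem gives
\begin{equation}\label{G}
\B(x^kHe^R)\lesssim(1+k\ep)\,\gamma^kM\cdot\frac n\ep\int_0^\infty s^3e^{3s}e^{nG(s)}ds,
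\end{equation}
where
$$G(s)=\frac{t^2-\tau^2-2s^2}c+\ln\frac{\psi(t)+2e^{\eta\ep-2t}(e^s-1)^2}{\psi(\tau)}.$$
We claim that $t$ can be chosen so that, for a constant $\eta'>0$,
\begin{equation}\label{gain}
G(s)\le-\eta'\ep\min\{s,s^2\}.
\end{equation}

If $\tau=0$ and $s\le\ep/16$, take $t=0$. Here $1/c\ge1+\ep$, so
$$G(s)\le-2s^2\bigl(1+\ep-e^{\eta\ep+2s}\bigr)\le-2s^2\bigl(1+\ep-e^{\ep/4}\bigr)\le-\ep s^2 .$$

In all other cases take $t=\sqrt{\tau^2+2s^2}$. Then $t\gtrsim\ep$, and we fix $\eta$ so small that $\eta\ep\le t/24$. Put $\alpha=\psi(t)/\psi(\tau)\in(0,1)$. Lemma~\ref{ineq} gives
$$e^{G(s)}\le\alpha+e^{-t/24}(1-\alpha)=1-(1-e^{-t/24})(1-\alpha).$$
Since $\tau$ is bounded, $\alpha\lesssim e^{-t}$. As $t\ge\sqrt2\,s$, there is a constant $s_0$ such that $G(s)\le-s/24$ for $s\ge s_0$. For $s\le s_0$ the abscissa $t$ is bounded. Then $1-e^{-t/24}\gtrsim\ep$, and $1-\alpha\gtrsim s^2$ by Lemma~\ref{ineq}. This proves (\ref{gain}).

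Since $n\ep\to\infty$, the integral in (\ref{G}) is $O((n\ep)^{-2})$, and the lemma follows.
\end{proof}

\begin{cor}\label{ratio}
In both regimes $b_0\asymp M$, and $b_k\lesssim(1+k\ep)\gamma^kb_0$ for all $k$. Moreover, $b_k\sim\gamma^kb_0$ in (O) whenever $k\ep$ is bounded, and in (W) whenever $k\ep\to0$.
\end{cor}

\begin{proof}
By (\ref{RH}), $0\le\tilde b_k-b_k\le\B(x^kHe^R)$. In (O) everything now follows from Lemmas \ref{saddle} and \ref{rare}, because $\delta\to0$.

In (W) we have $b_0\asymp1\asymp M$ by the result quoted from \cite{BBCKW}, and the upper bound on $b_k$ follows from Lemma~\ref{saddle}(a). For the last claim, let $\pi_k=b_k/(\theta_kc^k)$. This is the probability that some subcube obtained by varying the first $k$ loci is entirely viable, so it is nonincreasing in $k$. Hence every term of
$$\frac{\tilde b_k}{\theta_kc^k}=\sum_{j=0}^{n-k}\bigl([x^j]e^R\bigr)(n-k)_j(2\beta)^j\,\pi_{k+j}$$
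is nonnegative and nonincreasing in $k$. The term with $j=0$ is $\pi_k$, so
$$0\le\pi_0-\pi_k\le\tilde b_0-\frac{\tilde b_k}{\theta_kc^k}.$$
If $k\ep\to0$, then $\theta_k$, $c^k$ and $\gamma^k$ tend to one, and the right side tends to zero by Lemma~\ref{saddle}(a) and (c).
\end{proof}

\subsection{Proof of the theorem}

Let $\Lambda=\la(\gamma)$. In (O) we have $\Lambda=\la_n$ for large $n$. In (W) both are $\frac16\ln n+O(1)$.

For $0\le w\le3$, let $L$ be a random variable with
$$P(L=k)=e^{-w\Lambda}\,\gamma^k\,[x^k]e^{w\la(x)} .$$
It is compound Poisson, with mean $\frac w2\sum_{i\ge2}\gamma^i\le w/\ep$ and variance $\frac w2\sum_{i\ge2}i\gamma^i\le w/\ep^2$. So $\ep L$ is bounded in mean square, and it tends to zero in probability if $w\to0$. Lemma~\ref{rare} and Corollary~\ref{ratio} give
\begin{equation}\label{err}
\B(He^{R+w\la})\lesssim\delta\,b_0\,e^{w\Lambda}\,E(1+\ep L)\lesssim\delta\,b_0\,e^{w\Lambda}.
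\end{equation}
The corollary also shows that $b_L/(\gamma^Lb_0)$ is uniformly integrable, and hence that
\begin{equation}\label{lead}
\B(e^{w\la})=b_0\,e^{w\Lambda}\,E\frac{b_L}{\gamma^Lb_0}\sim b_0\,e^{w\Lambda}\qquad\text{in (O), and in (W) if $w\to0$.}
\end{equation}

Let $0<w\le1$. By (\ref{EZ}) and (\ref{RH}), $EZ_F(w)$ differs from $\B(e^{w\la})$ by at most $w\B(He^{w\la})$. By Lemmas \ref{witness} and \ref{transfer}, it differs from $b_0E^*(1+w)^Y$ by at most the same amount, and $b_0E^*Y'\le\B(H)$. Using (\ref{err}) and (\ref{lead}), we conclude that
\begin{equation}\label{Yp}
E^*Y'\lesssim\delta
\end{equation}
and
\begin{equation}\label{pgf}
E^*(1+w)^Y\sim E^*Z_F(w)\sim e^{w\Lambda}\qquad\text{in (O), and in (W) if $w\to0$.}
\end{equation}

{\em Part (i).} We use the fact that if $Ee^{sX_n}\to Ee^{sX}<\infty$ for all $s$ in some open interval, then $X_n$ converges weakly to $X$ \cite{MRS}. (Tilt the laws at a point of the interval and apply the usual continuity theorem. Undoing the tilt gives vague convergence to a probability law.) Passing to a further subsequence, we may assume that $\Lambda$ has a finite limit or tends to infinity.

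If the limit is finite, we are in (O). By (\ref{pgf}), $Y$ converges weakly under $P^*$ to a Poisson variable with mean $\lim\la_n$. By (\ref{sandwich}) and (\ref{Yp}), $P^*(N_n=2^Y)\to1$. The variables are integer valued, so (i) follows.

If $\Lambda\to\infty$, fix $s>0$ and take $w=e^{s/\sqrt\Lambda}-1$, which tends to zero. Then (\ref{pgf}) gives
$$E^*e^{s(Y-\Lambda)/\sqrt\Lambda}\sim\exp\bigl(\Lambda(e^{s/\sqrt\Lambda}-1)-s\sqrt\Lambda\bigr)\longrightarrow e^{s^2/2}.$$
We have $0\le\log_2N_n-Y\le Y'$, $E^*Y'=O(1)$ and $\Lambda-\la_n=O(1)$. Hence $(\log_2N_n-\la_n)/\sqrt{\la_n}$ is asymptotically standard normal under $P^*$. The same is true of $(\Psi_n-\la_n)/\sqrt{\la_n}$. The limit law is continuous, so (i) follows.

{\em Part (ii).} The first claim follows from (\ref{sandwich}) and (\ref{Yp}). Taking $w=1$ in (\ref{pgf}) gives $E^*N_n\sim e^{\Lambda}=((1-c^*)e^{c^*})^{-1/2}$. For the second moment, take expectations in Lemma~\ref{square}. The incompatibilities within $U$ are independent of $F^U$, so the count in the proof of Lemma~\ref{transfer}, together with (\ref{EZ}), gives
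$$EN_n^2=\sum_k\bigl([x^k](1+H)e^{2\la}\bigr)\,\nu_k\,EN(F_k)=\B\bigl((1+H)e^{R+3\la}\bigr).$$
By (\ref{RH}), $0\preceq(1+H)e^R-1\preceq2He^R$. So (\ref{err}) and (\ref{lead}) with $w=3$ give $E^*N_n^2\sim e^{3\Lambda}$.

{\em Part (iii).} Use (\ref{int}) with $k=0$ and $t=\tau$, and substitute $z=n^{-1/3}\zeta$. By (\ref{taylor}), $n\phi(z)\to\zeta^3-\mu\zeta^2$, and (\ref{gauss}) justifies dominated convergence. Since $\kappa\sim\sqrt{n/(\pi e)}$,
$$n^{-1/6}EN_n\longrightarrow\frac1{i\sqrt{\pi e}}\int_{\operatorname{Re}\zeta=|\mu|+1}e^{\zeta^3-\mu\zeta^2}d\zeta .$$
Putting $\zeta=\mu/3+3^{-1/3}v$ turns the exponent into $v^3/3-3^{-4/3}\mu^2v-2\mu^3/27$. The claim now follows from the formula $\Ai(a)=\frac1{2\pi i}\int e^{v^3/3-av}dv$, valid along any vertical line in the right half-plane. \qed

\subsection{Discussion}

By the theorem, conditioning a supercritical landscape to be viable produces the cluster count of a subcritical one. For example, $c=3\ln2$ has dual density $\ln2$, and the conditional probability of a unique cluster tends to $\sqrt{2(1-\ln2)}\approx0.78$. Near the threshold the duality is not symmetric, since $1-c^*\sim(c-1)/3$ as $c\downarrow1$. At $c=1$ a typical viable landscape has $n^{(\ln2)/6+o(1)}$ clusters, while the mean is much larger:
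$$EN_n\sim\frac{2\sqrt{\pi/e}}{3\,\Gamma(2/3)}\;n^{1/6}.$$

For fixed $c<1$ all moments of $N_n$ converge, and this has a short proof. Distinct splitting pairs contain directed cycles on disjoint sets of loci, and such cycles appear independently. So the expected number of $j$-element sets of splitting pairs is at most $\la(c)^j/j!$. By (\ref{sandwich}), $EN_n^r\le\exp((2^r-1)\la(c))$ for every $r>0$, which gives uniform integrability. This argument does not apply at or above the threshold, and for $c>1$ we have determined only the first two moments.

Inside the window, (\ref{sandwich}) and (\ref{Yp}) show that $N_n/2^Y$ is bounded in $P^*$-probability. We have not identified a limiting law for this factor, which records the splitting pairs that are not isolated. The description of the critical core in \cite{Rav} may be a good starting point.

\begin{thebibliography}{99}

\bibitem{APT} B.~Aspvall, M.~F.~Plass and R.~E.~Tarjan, A linear-time algorithm for testing the truth of certain quantified Boolean formulas, {\em Inform. Process. Lett.} 8 (1979), 121--123.

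\bibitem{BCDK} H.-J.~Bandelt, V.~Chepoi, A.~Dress and J.~Koolen, Combinatorics of lopsided sets, {\em European J. Combin.} 27 (2006), 669--689.

\bibitem{BCCV} L.~B\'en\'eteau, J.~Chalopin, V.~Chepoi and Y.~Vax\`es, Medians in median graphs and their cube complexes in linear time, arXiv:1907.10398.

\bibitem{BBCKW} B.~Bollob\'as, C.~Borgs, J.~T.~Chayes, J.~H.~Kim and D.~B.~Wilson, The scaling window of the 2-SAT transition, {\em Random Structures Algorithms} 18 (2001), 201--256.

\bibitem{CR} V.~Chv\'atal and B.~Reed, Mick gets some (the odds are on his side), {\em Proc. 33rd FOCS} (1992), 620--627.

\bibitem{DPRRW} S.~Dovgal, \'E.~de Panafieu, D.~Ralaivaosaona, V.~Rasendrahasina and S.~Wagner, The birth of the strong components, {\em Random Structures Algorithms} 64 (2024).

\bibitem{DPR} S.~Dovgal, \'E.~de Panafieu and V.~Ravelomanana, Exact enumeration of satisfiable 2-SAT formulae, arXiv:2108.08067.

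\bibitem{Go} A.~Goerdt, A threshold for unsatisfiability, {\em J. Comput. System Sci.} 53 (1996), 469--486.

\bibitem{GPG} J.~Gravner, D.~Pitman and S.~Gavrilets, Percolation on fitness landscapes: effects of correlation, phenotype, and incompatibilities, {\em J. Theoret. Biol.} 248 (2007), 627--645.

\bibitem{Ist} G.~Istrate, Satisfying assignments of random Boolean CSP: clusters and overlaps, arXiv:cs/0703065.

\bibitem{KSS} L.~Kroc, A.~Sabharwal and B.~Selman, Counting solution clusters in graph coloring problems using belief propagation, {\em Advances in Neural Information Processing Systems} 21 (2008), 873--880.

\bibitem{MRS} A.~Mukherjea, M.~Rao and S.~Suen, A note on moment generating functions, {\em Statist. Probab. Lett.} 76 (2006), 1185--1189.

\bibitem{Pit} D.~Pitman, Splitting pairs and the number of clusters generated by random pair incompatibilities, arXiv:math/0701656. See also: Random 2-SAT solution components and a fitness landscape, {\em Discrete Math. Theor. Comput. Sci.} 13:2 (2011), 45--62.

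\bibitem{Rav} V.~Ravelomanana, Inside the critical window of random 2-SAT, arXiv:2612.39208.

\end{thebibliography}

\end{document}
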